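# ET-AMGing: EVENT-TRIGGERED MOMENTUM GRADIENT TRACKING WITH ORDER-OPTIMAL RATES FOR EVERY FIXED NORMALIZED TRIGGERING COEFFICIENT BELOW ONE

Claude

*Autonomous unpublished manuscript*

This paper strengthens the linear convergence theorem of Wang, Tan and Nan for event-triggered momentum-gradient tracking (ET-DMGing). The network is fixed, connected and undirected. The local objectives are convex and smooth, and their average grows quadratically around its minimizer. Let $\kappa$ and $\chi$ be the condition numbers of the problem and of the Laplacian, and let $\Gamma$ be the normalized triggering coefficient. First, we give a modified algorithm, ET-AMGing, that uses the same type of triggering rule in every round. For every $\Gamma\in(0,1)$, its time constant is $O(\sqrt\kappa)$ in gradient evaluations and $O(\sqrt{\kappa\chi}/(1-\Gamma))$ in rounds. For fixed $\Gamma$, both orders match the worst-case lower bounds for methods that always communicate. Second, we prove a larger triggering range and a rate of better order for ET-DMGing itself, after a rescaling of the objective. Third, we show that for $\Gamma\ge1$ the inequality enforced by the rule cannot guarantee consensus of the exchanged values for any algorithm.

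*Keywords:* gradient tracking, event-triggered mechanism, acceleration, distributed optimization

*Classification:* 68W15, 90C25, 93D05

## 1. INTRODUCTION

In distributed optimization, $n$ agents minimize the average of their private objectives by exchanging vectors with their neighbors. The difficulty of a smooth, strongly convex instance is measured by its condition number $\kappa$ and by the condition number $\chi$ of the graph Laplacian $L$. If the error after $k$ steps is $O(\lambda^k)$, we call $1/(1-\lambda)$ the *time constant*.

Gradient tracking converges linearly with a fixed step size [12], and the exact worst-case rates of its two basic forms are now known [17]. Black-box methods need time constants of order $\sqrt\kappa$ in gradient evaluations and $\sqrt{\kappa\chi}$ in communication rounds [15]. These orders are attained in [5, 7, 16], and up to a logarithm in [19]. In all of these methods every agent transmits in every communication round.

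Event-triggered methods let an agent stay silent while its last transmitted value is accurate enough. One approach prescribes a decreasing sequence of tolerances [9]. Another compares the agent's error with its disagreement with its neighbors. For unaccelerated consensus, the second approach allows coefficients of the order of the inverse degree [4, 14], and a passivity-based treatment of optimization appears in [8]. The closest accelerated result is due to Liu, Sun and Yin [11], who use a history-dependent skipping rule and inexact dual gradients. Their multi-round method may skip only the first round of each block, and they ask whether skipping can be allowed in all rounds.

Wang, Tan and Nan [18], building on Gao et al. [2], combined a disagreement-based rule with momentum and gradient tracking. Write $\Gamma=2\gamma h\|L\|$, where $\gamma h$ is the coefficient in the rule. Their main result [18, Theorem 4.3] requires $\Gamma<1/(2n\chi^2)$. With the constant defined in its proof, the time constant it provides is at least of order $\sqrt n\,\kappa^{3/2}\chi^2$ (see Section 5).

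The contributions of this paper are the following. They hold under Assumptions 2.1–2.3, which are weaker than those of [18].

(1) For every $\Gamma\in(0,1)$, ET-AMGing has time constants $O(\sqrt\kappa)$ in gradients and $O(\sqrt{\kappa\chi}/(1-\Gamma))$ in rounds (Theorem 4.4). No broadcast is scheduled after the first round, which gives the property asked for in [11] with a different rule. The main new tool is an accelerated averaging recursion that tolerates every $\Gamma<1$ (Lemma 4.2). To our knowledge, the optimal orders have not previously been obtained under a disagreement-based rule.

(2) For ET-DMGing with $h=1/\|L\|$, a rescaled objective and any fixed $\Gamma<1/4$, suitable parameters give the time constant $O(\kappa+\sqrt\kappa\chi+\Gamma^{1/4}(\kappa\chi)^{3/4})$ (Theorem 4.7 and Corollary 4.8). The term $\sqrt\kappa\chi$ is unavoidable for that recursion, even when all agents always broadcast (Proposition 5.2).

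(3) The bound $\Gamma<1$ is the exact limit for guaranteeing consensus of the exchanged values from the summed triggering inequality. On regular bipartite graphs, the rule itself can prevent such consensus when $\Gamma\ge4$ (Proposition 5.1).

Like the theorem of [18], these results concern convergence under the rule. They do not bound the fraction of broadcasts that is saved.

Section 2 fixes the setting, and Section 3 presents the new algorithm. Section 4 proves the convergence theorems. Section 5 gives lower bounds and a comparison, and Section 6 concludes.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1. Notation

Local vectors are stacked, and $n\times n$ matrices act blockwise. Put $J=\frac1n\mathbf 1_n\mathbf 1_n^T$, $\bar x=Jx$ and $\tilde x=x-\bar x$. For a positive semidefinite matrix $M$, put $\|x\|_M^2=\langle x,Mx\rangle$.

Given $\lambda\in(0,1)$ and a horizon $K\ge0$, define for sequences
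$$\langle b,b'\rangle_\lambda=\sum_{k=0}^K\lambda^{-2k}\langle b(k),b'(k)\rangle,\qquad |b|_\lambda^2=\langle b,b\rangle_\lambda .$$
No constant below depends on $K$. The delay $S$ is given by $(Sb)(0)=0$ and $(Sb)(k)=b(k-1)$. It satisfies $|Sb|_\lambda\le|b|_\lambda/\lambda$.

### 2.2. Network model and triggering rule

The graph has $n\ge2$ vertices, symmetric weights $a_{ij}\ge0$ and Laplacian $L$.

**Assumption 2.1.** (Connectivity) The graph is connected.

Put $M=L/\|L\|$, and let $1/\chi$ be its smallest positive eigenvalue.

In round $t$, agent $i$ forms a message $z_i^t$. Its neighbors store its last broadcast value $\hat z_i^{t-1}$, called the *held value*. The agent broadcasts, and sets $\hat z_i^t=z_i^t$, if
$$\|z_i^t-\hat z_i^{t-1}\|^2\ \ge\ \gamma h\sum_j a_{ij}\|\hat z_j^{t-1}-\hat z_i^{t-1}\|^2. \tag{1}$$
Otherwise $\hat z_i^t=\hat z_i^{t-1}$. Initially $\hat z^{-1}=0$, so all agents broadcast in the first round. The test uses only stored values and is made once per round.

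Let $e^t=\hat z^t-z^t$. Whether or not agent $i$ broadcasts, $\|e_i^t\|^2$ is at most the right side of (1). Summing over $i$ gives
$$\|e^t\|^2\le\Gamma\,\|\hat z^{t-1}\|_M^2,\qquad \Gamma=2\gamma h\|L\|. \tag{2}$$
We call any errors satisfying (2) *admissible*. Our convergence theorems hold for all admissible errors.

### 2.3. Distributed optimization

The problem is
$$\min_{x\in\mathbb R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x). \tag{3}$$

**Assumption 2.2.** (Smoothness and convexity) Each $f_i$ is convex and has an $\ell$-Lipschitz gradient.

**Assumption 2.3.** (Quadratic growth) There are $x^*$ and $\mu>0$ such that $f(x)-f(x^*)\ge\frac\mu2\|x-x^*\|^2$ for all $x$.

The hypotheses of [18] imply these with $\ell=\hat L$ and $\mu=\bar\mu$. Put
$$\kappa=\ell/\mu\ge1,\qquad F(x)=\sum_if_i(x_i),\qquad R=\|x(0)-\mathbf 1_nx^*\|+\ell^{-1}\|\nabla F(\mathbf 1_nx^*)\|.$$

### 2.4. ET-DMGing algorithm

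The recursion of [18] starts from $y(0)=g(0)=\beta\nabla F(x(0))$ and uses one round per iteration:
$$\begin{aligned}x(k+1)&=x(k)-hL\hat x(k)-\alpha y(k),\\ g(k+1)&=(1-\beta)g(k)+\beta\nabla F(x(k+1)),\\ y(k+1)&=y(k)-hL\hat y(k)+g(k+1)-g(k).\end{aligned}\tag{4}$$
We take the message to be $z^k=(x(k),\omega y(k))$ with a weight $\omega>0$.

For $\omega=1$, (1) is the rule of [18] with $\gamma_1=\gamma_2=\gamma$. Unequal coefficients still give (2) with $\gamma=\max\{\gamma_1,\gamma_2\}$. A general $\omega$ amounts to running the algorithm of [18] unchanged on the functions $\omega f_i$ with step size $\alpha/\omega$. The rule of [2], which tests $x$ and $y$ separately, gives (2) for every $\omega$.

## 3. ET-AMGING ALGORITHM DESIGN

Let $0<\Gamma<1$, and set
$$s=1-\sqrt\Gamma,\qquad \rho=\frac{s}{3\sqrt\chi},\qquad N=\left\lceil\frac{27\sqrt\chi}{s}\right\rceil,\qquad \alpha=\frac1{2\ell},\qquad \beta=\sqrt{\alpha\mu}.$$

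The averaging routine $\operatorname{Avg}(\psi)$ starts from the position $q^0=\psi$ and the velocity $\pi^0=0$. For $t=0,\dots,N-1$ it performs
$$z^t=q^t+\pi^t,\qquad q^{t+1}=q^t+s\pi^t,\qquad \pi^{t+1}=(1-2\rho)\pi^t-2(s-\rho)M\hat z^t, \tag{5}$$
and it returns $q^N$. Held values persist between calls: $\hat z^{-1}$ in one call is $\hat z^{N-1}$ of the previous call. The message $z^t$ predicts the position $1/s$ rounds ahead. This look-ahead supplies the damping that absorbs the triggering errors.

The outer recursion is
$$\begin{aligned}q(k+1)&=\operatorname{Avg}\big(x(k)-\alpha y(k)\big),\\ x(k+1)&=q(k+1)+(1-\beta)\big(q(k+1)-q(k)\big),\\ y(k+1)&=\alpha^{-1}\big(x(k)-q(k+1)\big)+\nabla F(x(k+1))-\nabla F(x(k)).\end{aligned}\tag{6}$$

**Algorithm 1** (ET-AMGing, at agent $i$)

1. Choose $x_i(0)$. Set $q_i(0)=x_i(0)$ and $y_i(0)=\nabla f_i(x_i(0))$.
2. For $k=0,1,\dots$:
   - Set $q_i^0=x_i(k)-\alpha y_i(k)$ and $\pi_i^0=0$.
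   - For $t=0,\dots,N-1$, broadcast $z_i^t$ if (1) holds, store any received values, and update by (5).
   - Set $q_i(k+1)=q_i^N$, and update $x_i$ and $y_i$ by (6).

**Remark 3.1.** Recursion (6) is the outer loop of Mudag [19], and second-order averaging with exact communication is classical [10]. What is new is the form and tuning of (5), together with its analysis under (2). Each message contains one vector in $\mathbb R^d$, whereas those of (4) contain two. The agents must know $\ell$, $\mu$, $\|L\|$ and $\chi$.

## 4. THEORETICAL ANALYSIS

Translate the variable so that $x^*=0$. Then $J\nabla F(0)=0$. Define
$$\Phi(x)=F(x)-F(0)-\langle\nabla F(0),x\rangle\ge0,\qquad u(k)=\nabla\Phi(x(k)).$$
Thus $\bar u(k)=J\nabla F(x(k))$.

**Lemma 4.1.** For all stacked $x,x'$, with $u=\nabla\Phi(x)$,
$$\frac1{2\ell}\|\nabla\Phi(x')-u\|^2\le\Phi(x')-\Phi(x)-\langle u,x'-x\rangle\le\frac\ell2\|x'-x\|^2, \tag{7}$$
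$$\|u\|^2\le\ell\langle u,x\rangle,\qquad \Phi(x')\le\langle u,x\rangle+\ell\|x'-x\|^2,\qquad \Phi(\bar x)\ge\frac\mu2\|\bar x\|^2. \tag{8}$$

*Proof.* Inequality (7) holds for every convex function with an $\ell$-Lipschitz gradient [13, Theorem 2.1.5]. Applied to $x$ and $0$ in both orders, it gives
$$\frac{\|u\|^2}{2\ell}\le\Phi(x)\le\langle u,x\rangle-\frac{\|u\|^2}{2\ell}.$$
This proves the first part of (8). Combined with the upper bound in (7) and Young's inequality, it proves the second. The third is Assumption 2.3. □

### 4.1. Convergence of ET-AMGing

The influence of the held values is measured by
$$H_t=s\sqrt{\frac{1-s}{s-\rho}}\ \|\hat z^{t-1}\|_M .$$

**Lemma 4.2.** (Accelerated averaging) For admissible errors, recursion (5) satisfies $\bar q^t=\bar z^t=\bar\psi$ and
$$\|\tilde q^t\|^2+\|\tilde z^t\|^2+H_t^2\le4\Big(1-\frac{1-\sqrt\Gamma}{6\sqrt\chi}\Big)^{2t}\big(\|\tilde\psi\|^2+H_0^2\big). \tag{9}$$

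*Proof.* Since $JM=0$, we have $\bar\pi^t=0$, so the averages are preserved.

On the subspace $\ker J$ we have $I\preceq M^{-1}\preceq\chi I$. For $q,w$ in this subspace, define
$$V(q,w)=\|q\|^2+\langle q,w\rangle+\tfrac12\langle w,M^{-1}w\rangle\ \ge\ \tfrac12\|q\|^2+\tfrac12\|q+w\|^2. \tag{10}$$
In particular, $\sqrt V$ is a Euclidean norm. Put
$$\tau=\frac{s-\rho}{1-\rho}\in(0,1),\qquad w^t=\frac{s\pi^t+\rho\tilde q^t}{s-\rho},\qquad \zeta=\frac{s}{s-\rho}(I-J)\hat z^t,\qquad \epsilon=\frac{s}{s-\rho}\tilde e^t,$$
and abbreviate $q=\tilde q^t$, $w=w^t$. Then $q+w=\frac s{s-\rho}\tilde z^t$ and $\zeta=q+w+\epsilon$. Substitution in (5) gives
$$(\tilde q^{t+1},w^{t+1})=(1-\rho)\,(q+\tau w,\ w-2\tau M\zeta)+\Big(0,\ \frac{\rho^2}{s-\rho}q\Big). \tag{11}$$

Expand $V^\circ=V(q+\tau w,\,w-2\tau M\zeta)$ in powers of $\tau$. The coefficient of $\tau^2$ is
$$\Omega=\|w\|^2-2\langle w,M\zeta\rangle+2\|\zeta\|_M^2\ \ge\ \|w-M\zeta\|^2+\|\zeta\|_M^2,$$
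where we used $M^2\preceq M$. Since $q=\zeta-w-\epsilon$, the coefficient of $\tau$ is
$$2\langle q,w-M\zeta\rangle+\|w\|^2-2\langle w,\zeta\rangle=-\Omega-2\langle\epsilon,w-M\zeta\rangle .$$
Young's inequality therefore gives
$$V^\circ-V(q,w)=-\tau(1-\tau)\Omega-2\tau\langle\epsilon,w-M\zeta\rangle\le\frac{\tau}{1-\tau}\|\epsilon\|^2-\tau(1-\tau)\|\zeta\|_M^2 .$$

We have $(1-\tau)(1-\rho)=1-s=\sqrt\Gamma$. Hence (2) and the definition of $H_t$ give
$$\frac{\tau}{1-\tau}\|\epsilon\|^2\le H_t^2,\qquad \tau(1-\tau)\|\zeta\|_M^2=\frac{H_{t+1}^2}{(1-\rho)^2}.$$
With $U_t=V(\tilde q^t,w^t)+H_t^2$, it follows that
$$(1-\rho)^2V^\circ+H_{t+1}^2\le(1-\rho)^2U_t .$$

Since $\rho/(s-\rho)\le1/(2\sqrt\chi)$, the value of $V$ at the last term of (11) is at most $\rho^2\|q\|^2/8\le\rho^2U_t/4$. The triangle inequality for the norm $(V+H^2)^{1/2}$ now gives
$$\sqrt{U_{t+1}}\le(1-\rho/2)\sqrt{U_t}.$$

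Finally, $w^0=\frac\rho{s-\rho}\tilde\psi$, so $V(\tilde q^0,w^0)\le(1+\frac12+\frac18)\|\tilde\psi\|^2$. By (10), the left side of (9) is at most $2U_t$. This proves (9). □

For the outer recursion, put $v(0)=0$ and $v(k)=\bar q(k)-\bar q(k-1)$ for $k\ge1$. Define
$$\mathcal E=4\alpha\Phi(\bar q)+\|v\|^2+\|\beta\bar q+(1-\beta)v\|^2,\qquad G=\alpha\big(\|\bar u\|^2+\|u-\nabla\Phi(\bar q)\|^2\big)^{1/2}.$$
Energies of this type are used under quadratic growth in [1]. Keeping a negative term to absorb the disagreement follows the approach of [7].

**Lemma 4.3.** The iterates of (6) satisfy
$$\mathcal E(k+1)\le(1-\beta/4)\,\mathcal E(k)+\|\tilde x(k)\|^2-G(k)^2 .$$

*Proof.* The routine Avg preserves averages, so $\bar y(k)=\bar u(k)$ by induction. Omit the index $k$, and mark the index $k+1$ by $+$. Then
$$\bar x=\bar q+(1-\beta)v,\qquad \bar q^+=\bar x-\alpha\bar u,\qquad v^+=(1-\beta)v-\alpha\bar u .$$
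The vector $\beta\bar q+(1-\beta)v$ changes by $-\alpha\bar u$. Hence the sum of the last two terms of $\mathcal E$ changes by at most
$$-\beta\|v\|^2-4\alpha\big\langle u,\tfrac\beta2\bar q+(1-\beta)v\big\rangle+2\alpha^2\|\bar u\|^2 .$$

By (7) and $2\alpha\ell=1$,
$$4\alpha\Phi(\bar q^+)\le4\alpha\big(\Phi(x)-\langle u,x\rangle+\langle u,\bar q^+\rangle\big)+\alpha^2\|\bar u\|^2+\|\tilde x\|^2 .$$
Also by (7), the quantity $\Phi(x)-\langle u,x\rangle$ is at most $0$, and it is at most $\Phi(\bar q)-\langle u,\bar q\rangle-\alpha\|u-\nabla\Phi(\bar q)\|^2$. Combine these two bounds with weights $\beta/2$ and $1-\beta/2$, and use
$$\bar q^+-(1-\tfrac\beta2)\bar q=\tfrac\beta2\bar q+(1-\beta)v-\alpha\bar u .$$
On adding the estimates, the terms containing $\langle u,\bar q\rangle$ and $\langle u,v\rangle$ cancel. We obtain
$$\mathcal E^+\le\mathcal E-2\alpha\beta\Phi(\bar q)-\beta\|v\|^2+\|\tilde x\|^2-G^2 .$$
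Since $\beta^2=\alpha\mu$, (8) gives $\mathcal E\le8\alpha\Phi(\bar q)+3\|v\|^2$. The claim follows. □

**Theorem 4.4.** Let Assumptions 2.1–2.3 hold and let $0<\Gamma<1$. For all admissible errors, in particular under rule (1), ET-AMGing satisfies
$$\|x(k)-\mathbf 1_nx^*\|\le30\sqrt\kappa\,R\,\Big(1-\frac1{12\sqrt\kappa}\Big)^k\qquad(k\ge0).$$
Each iteration uses one new gradient per agent and at most $28\sqrt\chi/(1-\sqrt\Gamma)$ rounds. The held values also converge to $x^*$.

*Proof.* Let $\lambda^2=1-\beta/4$. Since $\beta=1/\sqrt{2\kappa}$, we have $\lambda^2\ge0.82$, $1/\lambda\le5/4$ and $\lambda\le1-1/(12\sqrt\kappa)$.

Put $\psi(k)=x(k)-\alpha y(k)$. Let $H(k)$ be the value of $H_0$ in the call $\operatorname{Avg}(\psi(k))$, and put
$$A(k)=\big(\|\tilde q(k)\|^2+H(k)^2\big)^{1/2}.$$
Then $A(0)\le R$ and $\|\psi(0)\|\le\frac32R$. Since $2\exp(-27/6)<1/40$, Lemma 4.2 gives
$$A(k+1)\le\tfrac1{40}\big(\|\tilde\psi(k)\|+A(k)\big). \tag{12}$$

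For $k\ge1$, recursion (6) gives
$$\psi(k)=x(k)-x(k-1)+q(k)-\alpha\big(u(k)-u(k-1)\big).$$
Insert $\nabla\Phi(\bar q(k))$ in the last difference, and use $\bar q(k)-x(k-1)=-\alpha\bar u(k-1)-\tilde x(k-1)$. This yields
$$\alpha\|u(k)-u(k-1)\|\le G(k)+\tfrac12G(k-1)+\tfrac12\|\tilde x(k-1)\| .$$
The second line of (6) gives $|\tilde x|_\lambda\le4|A|_\lambda$. Therefore
$$|\tilde\psi|_\lambda\le\tfrac32R+3|\tilde x|_\lambda+|A|_\lambda+2|G|_\lambda\le\tfrac32R+13|A|_\lambda+2|G|_\lambda .$$
By (12), $|A|_\lambda\le R+\frac1{32}(|\tilde\psi|_\lambda+|A|_\lambda)$. Combining these bounds, we get
$$|A|_\lambda\le2.1R+\tfrac18|G|_\lambda,\qquad |\tilde x|_\lambda\le9R+\tfrac12|G|_\lambda. \tag{13}$$

Multiply the inequality of Lemma 4.3 by $\lambda^{-2k}$ and sum over $0\le k\le K$. Since $\mathcal E(0)\le2R^2$,
$$\lambda^{-2K}\mathcal E(K+1)\le2R^2+|\tilde x|_\lambda^2-|G|_\lambda^2\le164R^2-\tfrac12|G|_\lambda^2 .$$
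Thus $|G|_\lambda\le19R$ and $|\tilde x|_\lambda\le20R$ for every $K$, and $\mathcal E(k)\le200R^2\lambda^{2k}$ for every $k$.

By (8), $\mathcal E\ge\|\bar q\|^2/\kappa+\|v\|^2$, so $\|\bar x\|^2\le(\kappa+1)\mathcal E$. Hence
$$\|x(k)\|^2=\|\bar x(k)\|^2+\|\tilde x(k)\|^2\le800\kappa R^2\lambda^{2k},$$
which proves the stated bound. The round count follows from the definition of $N$.

The same estimates show that $A(k)$, $\tilde\psi(k)$ and $\bar\psi(k)=\bar q(k+1)$ tend to zero. By (9) and (2), so do all messages and errors in the $k$th call, and hence the held values. □

Scaman et al. [15, Theorem 2] construct weighted graphs with prescribed $\chi$, and $\mu$-strongly convex, $\ell$-smooth local functions on a sequence space. On these instances, black-box methods need $\Omega(\sqrt\kappa\log\frac1\varepsilon)$ gradient steps and $\Omega(\sqrt{\kappa\chi}\log\frac1\varepsilon)$ rounds to reach accuracy $\varepsilon$, for large $\kappa$ and small $\varepsilon$. For fixed $\Gamma<1$, the dimension-free rates of Theorem 4.4 are therefore of optimal order.

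### 4.2. Convergence of ET-DMGing

We now return to recursion (4), with free parameters $\alpha,\omega>0$ and $\beta\in(0,1]$. Put
$$Q=hL,\qquad m=h\|L\|,\qquad p=m/\chi,\qquad \sigma=1-\tfrac m2-\sqrt\Gamma,\qquad c=10^{-4}\sigma^4 .$$
Throughout this subsection we assume $\sigma>0$ and
$$\alpha\ell\le c,\qquad \alpha\beta\ell\le cp^2, \tag{14}$$
$$\alpha\sqrt{\gamma/p}\le c\,\omega,\qquad \sqrt{\gamma/p}\ \frac{(\omega+\alpha/p)^2}{\omega}\ \beta\ell\,\max\Big\{1,\sqrt{\alpha\ell/\beta}\Big\}\le c. \tag{15}$$
Set $r=\min\{\alpha\mu,\beta\}/100$ and $\lambda=1-r$. By (14),
$$r\le\sqrt{\alpha\beta\ell}/100\le10^{-4}\sigma^2p .$$
We write $O(R)$ for a quantity bounded by $R$ times a constant that depends only on these parameters and on $\ell,\mu$.

On sequences with values in $\ker J$, define the commuting operators
$$P=\big(I-S(I-Q)\big)^{-1},\qquad B=\beta(I-S)\big(I-(1-\beta)S\big)^{-1}.$$

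**Lemma 4.5.** The operator norms induced by $|\cdot|_\lambda$ satisfy
$$\|P\|,\ \|SP\|\le\frac2{\sigma p},\qquad \|SPQ\|\le\frac2\sigma,\qquad \|(I-S)P\|\le\frac3\sigma,\qquad \|B\|\le3\beta .$$
Moreover,
$$\langle b,S(I-S)P^2b\rangle_\lambda\ge-\Big(\frac9{2\sigma^2}+\frac{4r}{\sigma^2p^2}\Big)|b|_\lambda^2. \tag{16}$$

*Proof.* The operators are causal, so we may set the input to zero after time $K$. Diagonalize $Q$ and apply Parseval's identity. It then suffices to bound the scalar symbols obtained by replacing $Q$ by $\nu\in[p,m]$ and $S$ by $1/\zeta$, where $|\zeta|=\lambda$.

Since $1-|1-\nu|\ge\nu(1-\nu/2)\ge\sigma\nu$, all poles lie inside this circle, and
$$|\zeta-1+\nu|\ge\sigma\nu/2,\qquad |\zeta-1+\beta|\ge\beta/2 .$$
In particular, $|\zeta-1|\le\frac3\sigma|\zeta-1+\nu|$ and $|\zeta-1|\le3|\zeta-1+\beta|$. The norm bounds follow.

For (16), write $\delta_\nu=\zeta-1+\nu$. The symbol is $(\zeta-1)/\delta_\nu^2$, and
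$$\operatorname{Re}\frac{\zeta-1}{\delta_\nu^2}=\operatorname{Re}\Big(\frac1{\delta_\nu}-\frac\nu{\delta_\nu^2}\Big)\ge\frac{\operatorname{Re}\zeta-1}{|\delta_\nu|^2}=-\frac{|\zeta-1|^2+1-\lambda^2}{2|\delta_\nu|^2}.$$
The preceding bounds and $1-\lambda^2\le2r$ complete the proof. □

**Lemma 4.6.** Put $\xi=-\alpha SP^2B\tilde u$ and $\eta=\tilde x-\xi$. For admissible errors,
$$\ell\max\Big\{1,\sqrt{\alpha\ell/\beta}\Big\}\,|\eta|_\lambda\le0.0288\,|u|_\lambda+O(R).$$

*Proof.* Let $x^{\rm in}$ be the sequence $(\tilde x(0),0,0,\dots)$, and let $g^{\rm in}(k)=\beta(1-\beta)^k\nabla F(0)$. Both have norm $O(R)$. By (4),
$$\dot g:=(I-S)\tilde g=B\tilde u+g^{\rm in},\qquad \tilde z=S(\tilde z-Q\hat z)+b,\qquad b:=(x^{\rm in}-\alpha S\tilde y,\ \omega\dot g).$$

We first use a discrete-time form of the dissipation argument of [14]. Put $Z=|Q^{1/2}\hat z|_\lambda$. By (2), $|e|_\lambda\le\sqrt{2\gamma}\,Z/\lambda$. Hence
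$$\sqrt m\,|e|_\lambda\le(\sqrt\Gamma+\sigma/4)Z\le Z,\qquad \sqrt p\,|\tilde z|_\lambda\le|Q^{1/2}z|_\lambda\le2Z .$$
It follows that
$$|\tilde z-Q\hat z|_\lambda^2=|\tilde z|_\lambda^2-2Z^2+2\langle e,Q\hat z\rangle_\lambda+|Q\hat z|_\lambda^2\le|\tilde z|_\lambda^2-\tfrac32\sigma Z^2 .$$
The left side is at least $\lambda^2|\tilde z-b|_\lambda^2\ge(1-2r)|\tilde z|_\lambda^2-2|\tilde z|_\lambda|b|_\lambda$. Thus
$$\tfrac32\sigma Z^2\le\frac{8r}pZ^2+\frac4{\sqrt p}Z|b|_\lambda .$$
Since $8r/p\le\sigma/2$, we obtain
$$|e|_\lambda\le\frac6\sigma\sqrt{\gamma/p}\ |b|_\lambda. \tag{17}$$

Write $e=(e^x,\omega e^y)$. Then $\tilde y=P\dot g-SPQe^y$, so
$$|S\tilde y|_\lambda\le\frac2{\sigma p}|\dot g|_\lambda+\frac3{\sigma\omega}|e|_\lambda .$$
Insert this in (17). By the first condition in (15), the coefficient of $|e|_\lambda$ on the right is at most $1/2$. Hence
$$|e|_\lambda\le\frac{72}{\sigma^2}\sqrt{\gamma/p}\,(\omega+\alpha/p)\,\beta\,|u|_\lambda+O(R).$$

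Finally, the first line of (4) gives
$$\eta=Px^{\rm in}-\alpha SP^2g^{\rm in}-SPQe^x+\alpha(SP)^2Qe^y .$$
Thus $|\eta|_\lambda\le\frac{4(\omega+\alpha/p)}{\sigma^2\omega}|e|_\lambda+O(R)$. The second condition in (15) gives the claim, because $288c/\sigma^4=0.0288$. □

**Theorem 4.7.** Let Assumptions 2.1–2.3 hold, let $\sqrt\Gamma<1-h\|L\|/2$, and assume (14) and (15). For all admissible errors, ET-DMGing satisfies
$$\|x(k)-\mathbf 1_nx^*\|\le CR\Big(1-\frac{\min\{\alpha\mu,\beta\}}{100}\Big)^k,$$
where $C$ depends only on $\ell,\mu,\alpha,\beta,\gamma,\omega,m,p$.

*Proof.* Put $D=\max\{\langle u,x\rangle_\lambda^{1/2},\,C_0R\}$. The constant $C_0$ is independent of $K$, and is chosen large enough that the finitely many initial terms below fit in the stated numerical margins. By (8), $|u|_\lambda\le\sqrt\ell D$. Put $\theta=(1-\beta)/\beta$.

*Step 1: the disagreement.* Let $\dot\xi=(I-S)\xi$. Lemmas 4.5 and 4.6, together with (14), give
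$$\sqrt\ell\,|\eta|_\lambda\le0.03D,\qquad \ell|\eta|_\lambda\le0.03\sqrt{\beta/\alpha}\,D,$$
$$\sqrt\ell\,|\xi|_\lambda\le0.002D,\qquad |\dot\xi|_\lambda\le0.18\sqrt{\alpha\beta}\,D .$$
In particular, $\sqrt\ell\,|\tilde x|_\lambda\le0.032D$.

The pole of $B$ cancels in the combination $\xi+\theta\dot\xi=-\alpha S(I-S)P^2\tilde u$. By (16) and (14), $\langle u,\xi+\theta\dot\xi\rangle_\lambda\le0.001D^2$. Hence
$$\theta\langle u,\dot\xi\rangle_\lambda\le0.003D^2. \tag{18}$$

*Step 2: the velocity of the average.* Put $v(0)=0$ and $v(k)=\bar x(k)-\bar x(k-1)$ for $k\ge1$. Since $\bar y=\bar g$,
$$v(k+1)=(1-\beta)v(k)-\alpha\beta\bar u(k). \tag{19}$$
Define $Y=|v|_\lambda/\sqrt{\alpha\beta}$ and $E=-\theta\langle u,v\rangle_\lambda$.

The sequence $x'=x-\eta=\bar x+\xi$ starts at $\bar x(0)$. Its increments are $v+\dot\xi$, and this sequence vanishes at $k=0$. We sum the convexity inequality between consecutive points, as in the off-by-one constraint of [6]. Using also (8), we get
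$$-\langle\nabla\Phi(x'),v+\dot\xi\rangle_\lambda\le\Phi(\bar x(0))+(\lambda^{-2}-1)\sum_{k=0}^K\lambda^{-2k}\Phi(x'(k))\le\Phi(\bar x(0))+3rD^2 .$$
The right side is at most $0.031\beta D^2$. Since $|u-\nabla\Phi(x')|_\lambda\le\ell|\eta|_\lambda$, Step 1 and (18) give
$$E\le0.031D^2+0.03D(Y+0.18D)+0.003D^2\le0.04D^2+0.03DY .$$

Squaring (19) and summing with the weights $\lambda^{-2k}$ gives
$$\lambda^2|v|_\lambda^2\le(1-\beta)^2|v|_\lambda^2+2\alpha\beta^2E+\alpha^2\beta^2|u|_\lambda^2 .$$
Since $\lambda^2-(1-\beta)^2\ge0.98\beta$, we obtain
$$0.98Y^2\le2E+\alpha\ell D^2\le0.081D^2+0.06DY .$$
Therefore $Y\le D/2$ and $E\le0.055D^2$.

*Step 3: the average.* As in [3, 18], let $w=\bar x+\theta v$. By (19), $w(k+1)=w(k)-\alpha\bar u(k)$. Squaring and summing gives
$$\langle u,w\rangle_\lambda\le\frac r\alpha|w|_\lambda^2+\frac\alpha2|u|_\lambda^2+\frac{\|\bar x(0)\|^2}{2\alpha}.$$
By (8), $\frac\mu2|\bar x|_\lambda^2\le D^2+\ell|\tilde x|_\lambda^2\le1.002D^2$. Hence
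$$|w|_\lambda^2\le\Big(\frac{4.1}\mu+\frac\alpha{2\beta}\Big)D^2,\qquad \langle u,w\rangle_\lambda\le0.05D^2 .$$

Altogether,
$$\langle u,x\rangle_\lambda=\langle u,w\rangle_\lambda+E+\langle u,\tilde x\rangle_\lambda\le0.14D^2 .$$
This forces $D=C_0R$. Thus $|x|_\lambda\le2C_0R/\sqrt\mu$ for every $K$, which proves the theorem. □

**Corollary 4.8.** Let Assumptions 2.1–2.3 hold and let $\sigma>0$. Choose
$$T=\kappa+\frac{\sqrt\kappa}p+\gamma^{1/4}\Big(\frac\kappa p\Big)^{3/4},\qquad \beta=\frac c{2T},\qquad \alpha=\frac\beta\mu,\qquad \omega=\frac\alpha{cp}.$$
Then ET-DMGing converges at the rate $1-c/(200T)$.

*Proof.* We have $\alpha\ell=\kappa\beta$ and $\alpha\beta\ell=\kappa\beta^2$, so (14) holds. The first condition in (15) reduces to $\gamma p\le1$, which follows from $\gamma p\le\Gamma/2$. The left side of the second is at most $4\sqrt\gamma(\kappa/p)^{3/2}\beta^2/c\le c$. Theorem 4.7 therefore applies. □

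**Remark 4.9.** The proof in [18] bounds $e^x$ and $e^y$ separately, in its (21)–(22), whereas the rule bounds only the sum of their squared norms. Condition (15) accounts for this coupling, and it depends on the scale of the objective through $\omega$. We therefore do not claim to cover every parameter choice listed in [18] with $\omega=1$. None of our proofs relies on the theorem of [18].

## 5. LOWER BOUNDS AND COMPARISON

**Proposition 5.1.**

(a) Let $\Gamma\ge1$. For every connected graph and every algorithm, there are admissible errors such that
$$\|\hat z^t\|_M^2\ge\sum_{j=0}^t\|z^j\|_M^2\qquad\text{for all }t .$$
Thus, once the agents' messages differ in some round, the held values stay away from consensus.

(b) Let $\Gamma\ge4$, and let the graph be unweighted, regular and bipartite. Suppose that the messages equal $\zeta^t$ on one side and $-\zeta^t$ on the other. Under rule (1), $\|\hat z^t\|_M$ is nondecreasing.

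*Proof.* (a) Let $\phi$ be a stacked unit vector with $M\phi=\phi$. Take $e^t=\pm\|\hat z^{t-1}\|_M\,\phi$, with the sign chosen so that $\langle e^t,z^t\rangle\ge0$. These errors satisfy (2), and
$$\|\hat z^t\|_M^2\ge\|z^t\|_M^2+\|\hat z^{t-1}\|_M^2 .$$

(b) By induction, the held values have the form $\pm\hat\zeta^t$. If the degree is $\Delta$, then $\|L\|=2\Delta$, and (1) becomes $\|\zeta^t-\hat\zeta^{t-1}\|^2\ge\Gamma\|\hat\zeta^{t-1}\|^2$. Every broadcast therefore satisfies $\|\zeta^t\|\ge(\sqrt\Gamma-1)\|\hat\zeta^{t-1}\|\ge\|\hat\zeta^{t-1}\|$. □

The symmetry in (b) occurs for both algorithms, with any gains, when $f_i(x)=\frac12\|x\|^2$ and the two sides start at opposite points.

The next result shows why recursion (4) has to be changed to reach the optimal rate. It uses a modal decomposition on quadratics, as [17] does without momentum.

**Proposition 5.2.** Fix a connected graph, $h,\alpha>0$ and $\beta\in(0,1]$, and let $\lambda<1$. Suppose that (4) with zero errors converges as $O(\lambda^k)$ for all scalar quadratics with curvatures in $[\mu,\ell]$ and all initial states. Then
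$$1-\lambda\le\min\Big\{2\alpha\mu,\ 3\beta,\ \frac{3p^2}{\alpha\ell}\Big\}\le\frac{\sqrt6\,h\|L\|}{\sqrt\kappa\,\chi}.$$

*Proof.* First take $f_i(x)=\frac\mu2x^2$ and $x_i(0)=1$. The generating function of $x_i(k)$ is
$$\frac{1-(1-\beta)t}{\Pi_2(t)},\qquad \Pi_2(t)=(1-t)\big(1-(1-\beta)t\big)+\alpha\beta\mu t .$$

Next take $f_i(x)=\frac\ell2x^2+b_ix$ and $x(0)=0$, where $hLb=pb$ and $b\ne0$. Then $x(k)$ is a multiple of $b$, and its coefficient has the generating function
$$\frac{-\alpha\beta t}{\Pi_3(t)},\qquad \Pi_3(t)=\big(1-(1-p)t\big)^2\big(1-(1-\beta)t\big)+\alpha\beta\ell\,t(1-t).$$

In both cases $x^*=0$ and the fraction is in lowest terms. Hence $\Pi_j(t)=\prod_{i=1}^j(1-z_it)$ with all $|z_i|\le\lambda$, and
$$j-\frac{\Pi_j'(1)}{\Pi_j(1)}=\sum_{i=1}^j\frac1{1-z_i}\le\frac j{1-\lambda}.$$
The left side equals $1+1/(\alpha\mu)$ for $j=2$, and $2/p+1/\beta+\alpha\ell/p^2$ for $j=3$. This gives the first inequality. The second follows by taking the geometric mean of the first and third entries of the minimum. □

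Zero errors are admissible. So the value of $1-\lambda$ in Theorem 4.7 is sharp up to an absolute factor for every parameter choice that the theorem covers.

For comparison, take an unweighted graph and $\kappa=\hat L/\bar\mu$. In the notation of [18], $1-\delta\le p$ and $\vartheta\le\chi^{-2}$. The condition on $\gamma$ there implies
$$\Gamma<\frac{\|L\|}{2n^2\chi^2}\le\frac1{2n\chi^2}.$$
The constant in the proof of [18, Theorem 4.3] satisfies $C_1\le\beta/\sqrt{n\kappa}$, so the rate stated there obeys $1-\lambda\le p^2/(3\sqrt n\,\kappa^{3/2})$.

Table 1 specializes the bounds to a cycle of even length $n$ with $h=1/4$. Here $\Gamma=2\gamma$ and $\chi=1/\sin^2(\pi/n)$.

| Result | Requirement on $\gamma$ | Guaranteed time constant, in rounds |
|---|---|---|
| ET-DMGing, [18, Theorem 4.3] | smaller than $\pi^4/n^6$ | no better than order $\kappa^{3/2}n^{9/2}$ |
| ET-DMGing, Corollary 4.8 | any fixed $\gamma<1/8$ | $O(\kappa+\sqrt\kappa\,n^2+\kappa^{3/4}n^{3/2})$ |
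| ET-AMGing, Theorem 4.4 | any fixed $\gamma\in(0,1/2)$ | $O(\sqrt\kappa\,n)$ |

**Tab. 1.** Theoretical guarantees on an even cycle.

## 6. CONCLUSION

For smooth convex local objectives whose average has quadratic growth, on a fixed connected undirected network, disagreement-based triggering is compatible with the optimal orders of both gradient evaluations and rounds. This holds for every fixed $\Gamma\in(0,1)$, and inequality (2) cannot guarantee consensus of the held values for any $\Gamma\ge1$. After rescaling, ET-DMGing also tolerates a normalized coefficient independent of the network size, but its worst-case dependence on $\chi$ is at least linear.

Three questions remain open: the behavior of rule (1) itself for $1\le\Gamma<4$, the necessity of the term $(\kappa/p)^{3/4}$ in Corollary 4.8, and the number of broadcasts that the rule saves.
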